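# Optimal Partial Measurements for Instrumental Variable Estimation: Threshold Designs and a Sharp Price Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian instrumental variable model with instrument $X_1$, treatment $X_2$ and outcome $X_3$, an initial dataset is to be extended under a budget. Mareis optimized the numbers of $X_{12}$ and $X_{123}$ samples for one moment estimator. We determine the local asymptotic minimax risk over all estimators and all adaptive designs that measure the instrument first. It is attained by thresholding $|X_1|$. For the two sample types of Mareis, partial samples help at every parameter value, and the gain over any fixed request can be arbitrarily large. We then allow the variables to be bought in any order. If the instrument costs at most $\theta\approx0.662$ times as much as each other variable, the threshold design remains optimal among all designs, for all parameters. The constant $\theta$ is explicit and best possible. For sufficiently weak instruments the critical ratio is 1.

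**Keywords:** Instrumental Variables · Experimental Design · Partial Measurements · Minimax Risk

## 1 Introduction

A causal study pays for each measurement it takes, but measurements differ in what they reveal about the effect. An experimenter with a limited budget has to decide which variables to record, on which units, and in which order. We study these three decisions together in the linear instrumental variable model.

Our starting point is the allocation theorem of Mareis [9, Thm. 2]. It divides a budget between complete samples and instrument–treatment samples so as to minimize the variance of a ratio of sample moments. It requests partial samples only when the causal effect and the confounding have opposite signs. We optimize over the estimator as well, admit every subset of the variables, and let each request depend on all values seen so far.

Gupta, Lipton and Childers [7, 8] choose data sources adaptively and match the best fixed proportions. Their designs select a unit's variables before seeing that unit, which we show to be strictly suboptimal in the problem of [9]. Mareis and Drton [10] let the selection depend on the unit's values in front-door models, with a prescribed order and a restricted class of estimators. The order is also prescribed in optimal two-phase designs [14]. Selecting extreme units is an old idea, used in selective genotyping [4], recall by genotype [3] and regression subsampling [11, 12]. Our lower bound follows Elfving's duality [5] and Armstrong's use of one least favorable submodel against all adaptive designs [1]. To our knowledge, the explicit optimum in Theorem 1 and the sharp condition on the order of measurement in Theorem 2 are new.

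Section 2 defines designs and their risk, and Section 3 reduces lower bounds to a single unit. Section 4 solves the budget problem when the instrument is measured first. Section 5 removes that restriction. All proofs are in Appendix A.

## 2 Setup

**Model 1.** Let $X_1=\varepsilon_1$, $X_2=\lambda_{12}X_1+\varepsilon_2$ and $X_3=\lambda_{23}X_2+\varepsilon_3$, where $\lambda_{12}\ne0$ and $\varepsilon\sim N(0,\Omega)$. The matrix $\Omega=(\omega_{jk})$ is positive definite with $\omega_{12}=\omega_{13}=0$.

All parameters are unknown, and the target is $\lambda_{23}$. Write $\Sigma=(\sigma_{jk})=\operatorname{Var}(X)$ and
$$Z=\frac{X_1}{\sqrt{\omega_{11}}},\qquad \xi=Z^2,\qquad \rho=\frac{\omega_{23}}{\sqrt{\omega_{22}\omega_{33}}},\qquad v_0=\frac{\omega_{33}}{\omega_{11}\lambda_{12}^2}.$$
In reduced form, $Y=(X_2,X_3)^\top=\eta Z+\zeta$. Here $\zeta=(\varepsilon_2,\lambda_{23}\varepsilon_2+\varepsilon_3)^\top\sim N(0,\Gamma)$ is independent of $Z$, and coordinates are indexed by 2 and 3. The triple $(\omega_{11},\eta,\Gamma)$ with $\eta_2\neq0$ parameterizes the model, and $\lambda_{23}=\eta_3/\eta_2$.

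We use three functions of the $\chi^2_1$ distribution:
$$p(t)=\Pr(\xi>t),\qquad H(t)=E(\xi-t)_+,\qquad K(t)=E[\xi\,1\{\xi>t\}]=H(t)+tp(t).$$

Units are independent copies of $X$, and the first $n$ are fully observed. A *design* then queries single variables of further units, one at a time. Each query, and the decision to stop, may depend on all earlier data and on an independent random seed. Units may be revisited. The set $S_i$ of variables eventually measured on unit $i$ is its *pattern*. Patterns have prices $c_S$, strictly increasing under inclusion, with $c_\emptyset=0$. We require $\sum_{i>n}c_{S_i}\le b$.

Let $b\to\infty$ with $n/b\to\nu\in(0,\infty)$. The *risk* at $\Sigma$ of a sequence of designs and estimators is
$$R=\sup_{C>0}\ \limsup_{b\to\infty}\ \sup_{\|\Sigma'-\Sigma\|\le C/\sqrt b}E_{\Sigma'}\min\{b(\hat\lambda_{23}-\lambda_{23}(\Sigma'))^2,\ C\}.$$
If $\sqrt b(\hat\lambda_{23}-\lambda_{23}(\Sigma_b))\to N(0,V)$ in distribution along every sequence $\Sigma_b\to\Sigma$, then $R=V$. Thus $R/b$ extends the asymptotic variance criterion of [9] to arbitrary estimators.

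## 3 Information in Partial Samples

Put $e=\varepsilon_3/\sqrt{\omega_{33}}$, and define the independent standard normal $e'$ by $\varepsilon_2/\sqrt{\omega_{22}}=\rho e+\sqrt{1-\rho^2}\,e'$. For $y\in\mathbb R$, let $W_y=e+ye'$, regarded as a fixed linear function of $\zeta$, and let $d_y=\operatorname{Cov}(\zeta,W_y)$.

Consider the submodel $\tau\mapsto(\omega_{11},\eta+\tau d_y,\Gamma)$. At every $\tau$, its score for one complete unit is $g=ZW_y$. The squared derivative of $\lambda_{23}$ at $\tau=0$ is $v_0$. With $a_y=\rho+y\sqrt{1-\rho^2}$, the patterns containing the instrument have Fisher information
$$I_1=0,\qquad I_{12}(y)=a_y^2,\qquad I_{13}(y)=\frac{(\sqrt{\omega_{33}}+\lambda_{23}\sqrt{\omega_{22}}\,a_y)^2}{\Gamma_{33}},\qquad I_{123}(y)=1+y^2 .$$

If the seed and all other units are held fixed, a design acts on one unit as a decision tree. We call this tree a *protocol*. For its random final pattern $S$, conditioning on $X_S$ means conditioning on the values it has observed.

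**Lemma 1 (Lower Bound).** *Fix $y\in\mathbb R$ and $\mu>0$. Suppose that, for all $\tau$ in a fixed neighborhood of 0, every protocol induced by a sequence of designs satisfies*
$$E_\tau\big[E_\tau(g\mid X_S)^2\big]\le\mu\,E_\tau c_S. \tag{1}$$
*Then every estimator has $R\ge v_0/\{\nu(1+y^2)+\mu\}$.*

It is therefore enough to bound the information per unit of cost in one well-chosen direction $y$.

## 4 Threshold Designs under a Fixed Budget

A *menu* is a set $\mathcal S\subseteq\{1,12,13,123\}$ containing $123$. A design is *instrument-first* on $\mathcal S$ if it starts every unit with $X_1$ and finishes it with a pattern in $\mathcal S$. Let $\mu(y)>0$ be the solution of
$$E\max_{S\in\mathcal S}\{I_S(y)\,\xi-\mu c_S\}=0. \tag{2}$$
It is unique because the left side strictly decreases in $\mu$. Define
$$V=\frac{v_0}{\min_{y\in\mathbb R}\{\nu(1+y^2)+\mu(y)\}}. \tag{3}$$

We estimate by generalized least squares. Let $A_1=0$, $A_{12}=\operatorname{diag}(1/\Gamma_{22},0)$, $A_{13}=\operatorname{diag}(0,1/\Gamma_{33})$ and $A_{123}=\Gamma^{-1}$. With $\hat A_S$ computed from the initial data, set
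$$\hat\pi=\Big(\sum_i (X_1^{(i)})^2\hat A_{S_i}\Big)^{-1}\sum_i X_1^{(i)}\hat A_{S_i}Y^{(i)},\qquad \hat\lambda_{23}=\hat\pi_3/\hat\pi_2. \tag{4}$$
The sums include the initial units and involve only observed entries.

**Theorem 1.** *Under Model 1, every instrument-first design on $\mathcal S$ and every estimator satisfy $R\ge V$. The minimization in (3) is strictly convex, with a unique solution $y^*$. The value $R=V$ is attained by estimator (4) and the rule that observes $X_1$ and then selects*
$$S\in\arg\max_{S\in\mathcal S}\ \{I_S(y^*)X_1^2/\omega_{11}-\mu(y^*)c_S\}, \tag{5}$$
*with all parameters replaced by their initial estimates. If the expressions for $12$ and $13$ coincide identically, a coin with the bias specified in the proof decides between them.*

Rule (5) cuts the range of $|X_1|$ into at most four intervals and assigns more expensive patterns further out. On the menu of [9], it reduces to one threshold.

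For comparison, call a design *blind* if it fixes each unit's pattern before seeing any value of that unit. This class contains the designs of [7–9].

**Corollary 1.** *Let $\mathcal S=\{12,123\}$, $\Delta=c_{123}-c_{12}$ and $N(t)=1/(c_{12}+\Delta p(t))$. The optimal rule measures $X_3$ exactly when $X_1^2>t^*\omega_{11}$, where $t^*\in(0,\infty)$ is the unique solution of*
$$\frac{c_{12}}{\Delta}\,t-H(t)=\frac{\rho^2}{1-\rho^2}\left(\frac{\nu+N(t)K(t)}{\nu+N(t)}\right)^2. \tag{6}$$
*Its risk is $V=V(t^*)$, where*
$$V(t)=v_0\left(\frac{\rho^2}{\nu+N(t)}+\frac{1-\rho^2}{\nu+N(t)K(t)}\right).$$
*Every blind design on this menu, with any estimator, satisfies*
$$R\ \ge\ V_{\rm blind}:=\min_{\substack{x_1,x_2\ge0\\ c_{123}x_1+c_{12}x_2=1}}v_0\left(\frac{\rho^2}{\nu+x_1+x_2}+\frac{1-\rho^2}{\nu+x_1}\right)\ >\ V.$$
*The ratio $V_{\rm blind}/V$ is unbounded over parameters, prices and $\nu$.*

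The expression defining $V_{\rm blind}$ is the classical double-sampling variance [2]. Since $t^*>0$, partial samples are useful at all parameters and prices. The sign condition of [9] is a consequence of the estimator and design class used there.

**Example 1.** Take the setting of [9, Example 1]: $\omega_{11}=0.5$, $\omega_{22}=1$, $\omega_{33}=2$, $\omega_{23}=-1$, $\lambda_{12}=0.2$, $\lambda_{23}=1$, $n=500$, $b=250$, $c_{123}=3$ and $c_{12}=1$. Equation (6) gives $t^*\approx2.05$. The design samples about 192 units and completes about 29 of them.

| Method | Asymptotic variance |
|---|---|
| Initial data only | 0.2000 |
| Complete samples only | 0.1714 |
| Request and estimator of [9] | 0.1679 |
| Bound for all blind designs | 0.1665 |
| Corollary 1 | 0.1546 |

A blind design needs at least 54% more budget to reach the last row.

The third row is smaller than the value printed in [9]. The proof of Theorem 1 there inserts $E(X_1X_j)^2$ for $\operatorname{Var}(X_1X_j)$. This overstates its $v(\gamma)$ by $\lambda_{23}^2(2+\gamma)/(1+\gamma)$, and we have removed that term.

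## 5 The Order of Measurement

Now give variable $X_j$ a price $\kappa_j>0$, set $c_S=\sum_{j\in S}\kappa_j$, and allow all designs of Section 2. A design may screen on the outcome, choose its second variable from the value of the first, or omit the instrument.

These options can be valuable, because the treatment can stand in for a strong instrument. The next theorem identifies the price ratio up to which they never help. Define
$$H(k_*)=k_*,\qquad \theta=H(2k_*)/k_*,$$
so that $k_*\approx0.6232$ and $\theta\approx0.662$.

**Theorem 2.** *Under Model 1, let $\kappa=\min(\kappa_2,\kappa_3)$, and let $V$ be the value (3) for the menu $\{1,12,13,123\}$.*

*(a) If $\kappa_1\le\theta\kappa$, then $R\ge V$ for every design and every estimator, at all parameter values. Hence (4) and (5) are optimal among all designs and estimators.*

*(b) If $\kappa_1<\kappa$, the same conclusion holds for $0<|\lambda_{12}|<\epsilon_0$. Here $\epsilon_0>0$ depends on the other parameters, the prices and $\nu$.*

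*(c) Neither ratio can be increased. Let $\kappa_2=\kappa_3$, and let $\nu$ be arbitrary. If $\kappa_1>\theta\kappa$, some design and estimator have $R<V$ at some parameter value. If $\kappa_1>\kappa$, this happens at $\lambda_{23}=\omega_{23}=0$ for every $\lambda_{12}\ne0$.*

Under (a), nothing is gained from samples without the instrument, or from letting a new unit's treatment or outcome guide the sampling. At other prices the loss is bounded.

**Corollary 2.** *For arbitrary $\kappa_1,\kappa_2,\kappa_3>0$, the risk of (4) and (5) is at most $\max\{1,\kappa_1/(\theta\kappa)\}$ times that of any other design and estimator.*

## 6 Conclusion

The budget problem of [9] has an explicit solution over all estimators and adaptive designs: measure more on units with extreme instrument values. With a cheap instrument, this rule is optimal over all orders of measurement, and $\theta$ is the sharp universal price ratio. For an expensive instrument, we bound the loss but do not determine the unrestricted optimum. All results concern a fixed $\lambda_{12}\neq0$ and do not cover instruments whose strength vanishes as the budget grows.

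## Appendix A: Proofs and Derivations

### Proof of Lemma 1

Number the new units in the order in which they are opened. The budget bounds their number. Let $D$ denote all data, including the seed.

Given the seed, the event that the design ends with specified patterns depends only on the entries in those patterns. Hence the likelihood of $D$ is a product of Gaussian marginal densities. Given $D$, the units are independent, each following its conditional law given its observed entries.

The score is $\sum_iM_i$, where $M_i=E(g_i\mid D)$. Conditional independence gives $EM_iM_j=Eg_ig_j=0$ for $i\neq j$. For $i>n$, condition on the seed and the other units and apply (1), obtaining $EM_i^2\le\mu Ec_{S_i}$. The Fisher information of $D$ is therefore at most $n(1+y^2)+\mu b$ for all $\tau$ near 0.

The van Trees inequality [6] applies to this smooth likelihood. For a smooth, compactly supported prior density $w$ with finite information $\mathcal I(w)$, it gives, for every estimator $T$,
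$$\int E_\tau(T-\lambda_{23}(\tau))^2w(\tau)\,d\tau\ \ge\ \frac{\big(\int\lambda_{23}'(\tau)w(\tau)\,d\tau\big)^2}{\mathcal I(w)+n(1+y^2)+\mu b}.$$
Rescale a fixed prior on $[-1,1]$ to $[-a/\sqrt b,a/\sqrt b]$, so that $\mathcal I(w)=b\,\mathcal I_0/a^2$ for a constant $\mathcal I_0$.

On this interval, both $\Sigma_\tau$ and $\lambda_{23}(\tau)$ vary by $O(b^{-1/2})$. Let $T$ be the projection of $\hat\lambda_{23}$ onto the range of $\lambda_{23}(\tau)$. For a sufficiently large $C=C(a)$, the truncated loss of $\hat\lambda_{23}$ dominates $b(T-\lambda_{23}(\tau))^2$. Thus $R\ge v_0/\{\nu(1+y^2)+\mu+\mathcal I_0/a^2\}$. Let $a\to\infty$. ∎

### Proof of Theorem 1

*Lower bound.* For a pattern containing 1, we have $\operatorname{Var}(g\mid X_S)=\xi(I_{123}-I_S)$. Any protocol starting with $X_1$ therefore satisfies, at every $\tau$,
$$E[E(g\mid X_S)^2]-\mu(y)Ec_S=E[\xi I_S(y)-\mu(y)c_S]\le0,$$
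by (2). The empty protocol satisfies (1) trivially. Lemma 1, optimized over $y$, gives $R\ge V$.

*The optimal rule.* Consider rules that choose $S$ with probability $q_S(\xi)$, and put
$$m_S(q)=\frac{E[\xi q_S(\xi)]}{\sum_{S'}c_{S'}Eq_{S'}(\xi)} .$$
The rules form a convex, weak-* compact set. The numerators and the common denominator are continuous and linear in $q$, and the denominator is bounded away from zero. Hence the set $\mathcal M$ of vectors $m(q)$ is compact and convex. It does not depend on $\Sigma$.

By (2), $\max_{m\in\mathcal M}\sum_Sm_SI_S(y)=\mu(y)$. The maximizing rules are exactly those that almost surely select a maximizer in (2). In particular $\mu$ is convex, so $y^*$ exists and is unique.

The function
$$\Psi(m,y)=\nu(1+y^2)+\sum_Sm_SI_S(y)$$
is continuous, affine in $m$, and convex and coercive in $y$. As $\mathcal M$ is compact and convex, the minimax theorem [13] gives $\max_m\min_y\Psi=\min_y\max_m\Psi=v_0/V$. Every maximizer $m^*$ of $\min_y\Psi$ thus comes from a rule satisfying (5), and obeys $\partial_y\Psi(m^*,y^*)=0$.

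This determines $m^*$ uniquely. If the lines in (5) are distinct, the rule is unique almost surely. Since prices increase strictly under inclusion, only the lines for $12$ and $13$ can coincide. In that case (5) determines $m^*_{12}+m^*_{13}$ and the remaining coordinates. The functions $I_{12}$ and $I_{13}$ are squares of linearly independent affine functions, so they cannot agree at $y^*$ in both value and derivative. The equation $\partial_y\Psi=0$ therefore determines the split, and a coin with odds $m_{12}^*:m_{13}^*$ realizes it.

Uniqueness and compactness imply that $m^*$ is continuous in $\Sigma$.

*Attainment.* Let $\Sigma_b\to\Sigma$. Apply the estimated rule to new units as long as at least $c_{123}$ of the budget remains. Let $Q_S=\sum Z_i^2$ and $T_S=\sum Z_i\zeta_i$, summed over new units with pattern $S$. Let $Q_0$ and $T_0$ be the corresponding sums over the initial units.

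The initial estimate $\hat\Sigma$ is consistent. Using $\hat\omega_{11}$ to standardize $X_1$ changes $m(q)$ by $o_P(1)$ uniformly in $q$, since the normal densities converge in $L^1((1+z^2)dz)$. Given the initial data, the costs and the summands $Z_i^21\{S_i=S\}$ are i.i.d. across units, with uniformly bounded variances. Kolmogorov's maximal inequality then yields $Q_S/b\to m_S^*$ in probability. Also $Q_0/b\to\nu$.

Given the initial data, the new instruments and the coins, the $T_S$ are independent $N(0,Q_S\Gamma_b)$ vectors. Hence $T_0/\sqrt b$ and the $T_S/\sqrt b$ converge jointly to independent normal vectors with covariances $\nu\Gamma$ and $m_S^*\Gamma$.

Put $\hat\eta=\sqrt{\omega_{11,b}}\,\hat\pi$. Then
$$\hat\eta-\eta_b=\Big(Q_0\hat A_{123}+\sum_SQ_S\hat A_S\Big)^{-1}\Big(\hat A_{123}T_0+\sum_S\hat A_ST_S\Big).$$
Since $A_S\Gamma A_S=A_S$, we obtain $\sqrt b(\hat\eta-\eta_b)\to N(0,B^{-1})$, where $B=\nu A_{123}+\sum_Sm_S^*A_S$.

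The gradient of $\eta_3/\eta_2$ is $\ell=(-\lambda_{23},1)^\top/\eta_2$. The vectors $d_y$ form the line $\{d:\ell^\top d=\sqrt{\omega_{33}}/\eta_2\}$, and $d_y^\top A_Sd_y=I_S(y)$. By the delta method, $\hat\lambda_{23}$ has limiting variance
$$\ell^\top B^{-1}\ell=\max_{d\neq0}\frac{(\ell^\top d)^2}{d^\top Bd}=\frac{v_0}{\min_y\Psi(m^*,y)}=V.\qquad∎$$

### Proof of Corollary 1

On this menu, minimizing the quadratic in $y$ gives
$$\frac1{\min_y\Psi(m,y)}=\frac{\rho^2}{\nu+m_{12}+m_{123}}+\frac{1-\rho^2}{\nu+m_{123}}. \tag{7}$$
Rule (5) has the form "complete the unit if $\xi>t$" for some $t\in[0,\infty]$. Such a rule has $m_{123}=N(t)K(t)$ and $m_{12}+m_{123}=N(t)$. Hence $V=\min_tV(t)$.

Let $f$ be the density of $\xi$. Then $N'=\Delta fN^2$ and $(NK)'=fN^2(\Delta H-c_{12}t)$. It follows that $V'(t)$ has the sign of the left side of (6) minus the right side. The left side increases strictly from $-1$ to $\infty$. The right side is nonnegative and nonincreasing, because the ratio in it equals $1-(1-K)N/(\nu+N)$. This proves the claims about $t^*$.

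The protocols of a blind design have constant patterns, so (1) holds with $\mu_0(y)=\max_SI_S(y)/c_S$. Lemma 1 gives
$$R\ge v_0\big/\min_y\{\nu(1+y^2)+\mu_0(y)\}.$$
By (7) and the minimax theorem on $\{m\ge0:\sum_Sc_Sm_S=1\}$, this bound equals $V_{\rm blind}$.

The two lines in (5) cross at $t^*$, so each has a strictly smaller expectation than their maximum. Thus $\mu_0(y^*)<\mu(y^*)$, and $V_{\rm blind}>V$.

Finally, take $\rho=0$ and $c_{123}=1$, and let $\nu,c_{12}\to0$. For any fixed $t$, we get $V_{\rm blind}/V(t)\to K(t)/p(t)>t$. ∎

### Two Inequalities for the Chi-Squared Distribution

The first is a standard rearrangement inequality. Let $\phi,\psi$ be continuous, nondecreasing and zero at 0, and let $c>0$. If $\xi'$ has the same law as $\xi$, then under any coupling
$$E(\phi(\xi')+\psi(\xi)-c)_+\le E(\phi(\xi)+\psi(\xi)-c)_+ . \tag{8}$$
Indeed, suppose $\phi(x_0)+\psi(x_0)=c$. The left side is at most $E(\phi(\xi')-\phi(x_0))_++E(\psi(\xi)-\psi(x_0))_+$, which equals the right side. If no such $x_0$ exists, both sides vanish.

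The second inequality is the source of the constant $\theta$.

**Lemma 2.** *Let $\alpha\in[0,1]$, $\beta=1-\alpha$ and $k_1,k_2,k_3>0$. Define*
$$G=E\max\{0,\ \alpha\xi-k_2,\ \xi-k_2-k_3\},$$
$$F_1=E\max\{0,\ \alpha\xi-k_1,\ \xi-k_3\},\qquad F_2=\tfrac\alpha2+E\big(\tfrac\alpha2+\beta\xi-k_3\big)_+ .$$
*If $G\le k_1\le\theta\min(k_2,k_3)$, then $F_1\le k_2$ and $F_2\le k_2$.*

*Proof.* We use the following values of $H(t)=\sqrt{2t/\pi}\,e^{-t/2}+(1-t)p(t)$, each accurate to $10^{-4}$.

| $t$ | 0.53 | 0.62 | 0.66 | 0.72 | 0.81 | 0.95 |
|---|---|---|---|---|---|---|
| $H(t)$ | 0.6650 | 0.6246 | 0.6076 | 0.5833 | 0.5489 | 0.5001 |

| $t$ | 1 | 1.1 | 1.24 | 1.43 | 1.69 | 1.9 |
|---|---|---|---|---|---|---|
| $H(t)$ | 0.4839 | 0.4534 | 0.4142 | 0.3671 | 0.3120 | 0.2741 |

The same formula gives $0.623<k_*<0.624$ and $0.66<\theta<2/3$. We also use $p(0.31)<0.6$, $p(1)<1/3$ and $K(1)>0.8$. The function $h(t)=H(t)/t$ is decreasing, and $h(0.81)>2/3$.

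*Step 1: reduction to $k_2\le k_3$ and $k_1=\theta k_2$.* Replace $(k_1,k_2)$ by $(k_1+\delta,k_2-\delta)$, choosing $\delta\ge0$ so that $k_1=\theta\min(k_2,k_3)$ afterwards. This raises $G$ by at most $\delta$, so the hypothesis is preserved. Neither $F_1-k_2$ nor $F_2-k_2$ decreases. It therefore suffices to treat the new triple.

If now $k_3<k_2$, put $\bar k=(k_2+k_3)/2$ and $\delta=\bar k-k_3$. From $H(2\bar k)\le G\le\theta\bar k$ we get $\bar k\ge k_*$. Pass to the triple $(\theta\bar k,\bar k,\bar k)$. This raises $k_1$ by $\theta\delta$, and raises $G$ by at most $\delta p(k_*)<\theta\delta$. Again neither $F_j-k_2$ decreases.

We may thus assume $k:=k_2\le k_3$ and $k_1=\theta k$.

*Step 2: $H(k_3)\le k$.* If $k\ge k_*$, then $H(k_3)\le H(k_*)=k_*\le k$.

If $k<k_*$, then $H(k+k_3)\le\theta k<H(2k_*)$, so $k_3>k_*$. The density $f$ of $\xi$ is log-convex, and hence so is $H(t)=\int_0^\infty uf(t+u)\,du$. Consequently
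$$\theta k\ge H(k+k_3)\ge H(k_*+k_3)\ge H(k_3)\frac{H(2k_*)}{H(k_*)}=\theta H(k_3).$$

*Step 3: the range of $\alpha$.* At $\alpha=0$, both $F_j$ equal $H(k_3)\le k$. Both are convex in $\alpha$, while $G$ is constant for $0\le\alpha\le k/(k+k_3)$. It suffices to treat $\alpha\ge k/(k+k_3)$.

If $\alpha=1$, the hypothesis reads $h(k)\le\theta$, so $k>0.81$. Then $F_1=H(\theta k)<H(0.53)<k$ and $F_2=1/2<k$.

Otherwise put $t=k/\alpha$, $u=k/\beta$ and $v=k_3/\beta$. Then $v\ge\max(t,u)$ and $G=\alpha H(t)+\beta H(v)$. Hence
$$h(t)+h(v)\le\frac{H(t)}t+\frac{H(v)}u=\frac Gk\le\theta<\frac23. \tag{9}$$
In particular, $t>0.81$.

*Step 4: the bound on $F_2$.* We have $v-u/(2t)\ge v(1-1/(2t))\ge t-1/2>0.31$. Using $H'=-p$ and (9),
$$\frac{F_2}k=\frac1{2t}+\frac1uH\Big(v-\frac u{2t}\Big)\le\frac{1+p(0.31)}{2t}+\frac{H(v)}u\le\theta+\frac{0.8-H(t)}t .$$
Moreover $H(t)\ge E[(\xi-t)1\{\xi>1\}]=K(1)-tp(1)>0.8-t/3$. Thus $F_2/k<\theta+1/3<1$.

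*Step 5: the bound on $F_1$.* If $\theta t\ge k_3$, then $\alpha\xi-k_1\le\alpha(\xi-k_3)$, and $F_1=H(k_3)\le k$.

Otherwise put $w=v-\theta u$. Since $\alpha\theta t+\beta w=k_3>\theta t$, we have $w>\theta t$ and $F_1=\alpha H(\theta t)+\beta H(w)$.

Let $\bar p(x,x')=(H(x)-H(x'))/(x'-x)$ be the average of $p$ over $[x,x']$. It decreases in both arguments. Since $\theta<2(1-\theta)$,
$$\frac{F_1-G}k=(1-\theta)\bar p(\theta t,t)+\theta\bar p(w,v)\le(1-\theta)\{\bar p(\theta t,t)+2\bar p(\theta t,v)\}.$$
As $G\le\theta k$, it remains to bound the braces by 1. We split the range of $t$ into four intervals.

| $[\underline t,\overline t]$ | $\underline w$ | $\underline v$ | Bound used in (9) | $\bar p(\underline w,\underline t)+2\bar p(\underline w,\underline v)$ |
|---|---|---|---|---|
| $[0.81,0.95]$ | 0.53 | 1.9 | $h(\overline t)+h(\underline v)>0.670$ | $<0.987$ |
| $[0.95,1]$ | 0.62 | 1.69 | $h(\overline t)+h(\underline v)>0.668$ | $<0.963$ |
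| $[1,1.1]$ | 0.66 | 1.43 | $h(\overline t)+h(\underline v)>0.668$ | $<0.990$ |
| $[1.1,\infty)$ | 0.72 | 1.24 | $2h(\underline v)>0.667$ | $<0.994$ |

In each row $\theta t\ge\underline w$. The fourth column and (9) force $v\ge\underline v$, where the last row also uses $t\le v$. The final column therefore bounds the braces. ∎

### Proof of Theorem 2

We verify (1) for $y=y^*$, $\mu=\mu(y^*)$ and every protocol. Rescale so that $g=ZW$ with $W=W_{y^*}/\sqrt{1+y^{*2}}$, and put
$$k_j=\frac{\mu\kappa_j}{1+y^{*2}},\qquad \alpha=\frac{I_{12}(y^*)}{1+y^{*2}},\qquad\beta=1-\alpha .$$
Then (1) is equivalent to
$$L:=E\Big[\sum_{j\in S}k_j+\operatorname{Var}(g\mid X_S)\Big]\ge1.$$
Protocols starting with $X_1$ were treated in Theorem 1. We treat those starting with $X_2$. The argument uses only the reduced form, so it applies to $X_3$ after exchanging the indices 2 and 3.

Dropping the pattern $13$ from the maximum in (2) gives $G\le k_1$, with $G$ as in Lemma 2.

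*Part (a).* Fix any $\tau$. Let $U$ be the standardized $X_2$, and write $Z=rU+\bar rU'$, where $\bar r=\sqrt{1-r^2}$ and $U'$ is standard normal and independent of $U$. The standardized residual $\zeta_2$ is $e_2=\bar rU-rU'$. We can write $W=\pm\sqrt\alpha\,e_2+\sqrt\beta\,e_\perp$, with $e_\perp$ standard normal and independent of $(U,U')$.

We have $Ze_2=r\bar r(U^2-U'^2)+(\bar r^2-r^2)UU'$. Put $s=4r^2\bar r^2\in[0,1]$ and $D_s=s/2+(1-s)U^2$. Then
$$\operatorname{Var}(g\mid U)=\alpha D_s+\beta E(\xi\mid U),\qquad \operatorname{Var}(g\mid X_{12})=\beta\xi .$$

After seeing $U$, the protocol stops, measures $X_1$, or measures $X_3$. Given $U$, its expected further cost plus final variance is at least, respectively,
$$\alpha D_s+\beta E(\xi\mid U),\qquad k_1+E[\min(\beta\xi,k_3)\mid U],\qquad k_3 .$$
Each of these is at least $E[\min\{\min(\alpha D_s,k_1)+\beta\xi,\ k_3\}\mid U]$. Hence
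$$L\ge k_2+J(s),\qquad J(s)=E\min\{\min(\alpha D_s,k_1)+\beta\xi,\ k_3\}.$$

Hold the joint law of $(U,Z)$ fixed and treat $s$ as a free variable. Then $J$ is concave, so $J(s)\ge\min\{J(0),J(1)\}$. By (8) with $\xi'=U^2$,
$$J(0)\ge E\min\{\xi,\ k_1+\beta\xi,\ k_3\}=1-F_1 .$$
If $\alpha/2\ge k_1$, then $J(1)=E\min\{k_1+\beta\xi,k_3\}\ge1-F_1$. Otherwise $J(1)=1-F_2$.

Lemma 2 now gives $L\ge1$, and Lemma 1 gives $R\ge V$.

*Part (b).* Changing $\lambda_{12}$ rescales $\eta$ and leaves $\Gamma$, $y^*$, $W$ and the $k_j$ unchanged. By backward induction, the least value of $L$ over protocols starting with $X_2$ is
$$L(\eta)=k_2+E\min\Big\{\operatorname{Var}(g\mid U),\ k_1+E[\min(k_3,\operatorname{Var}(g\mid X_{12}))\mid U],\ k_3+E[\min(k_1,\operatorname{Var}(g\mid X_{23}))\mid U]\Big\}.$$
In orthonormal Gaussian coordinates, these conditional variances are polynomials whose coefficients are continuous in $\eta\in\mathbb R^2$. By dominated convergence, $L(\eta)$ is continuous. It suffices to prove $L(0)>1$, since (1) then holds for all small $\lambda_{12}$ and $\tau$.

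At $\eta=0$, the instrument is independent of $X_{23}$, and $\operatorname{Var}(g\mid X_{23})=W^2$. Given $U$, the variable $W$ is normal with variance $\beta$, so $W^2$ is stochastically at least $\beta\xi$. Because $k_3\ge k_1$, the third option is at least
$$k_3+E\min(k_1,\beta\xi)\ge k_1+E\min(k_3,\beta\xi),$$
and the right side is the second option.

Put $P=\alpha\xi+(\beta\xi-k_3)_+$. Jensen's inequality and (8) give
$$L(0)=k_2+1-E\big(\alpha U^2+E(\beta\xi-k_3)_+-k_1\big)_+\ge k_2+1-E(P-k_1)_+ .$$
Since $k_1<k_2$ and $\Pr(P<k_1)>0$,
$$E(P-k_1)_+<E(P-k_2)_++k_2-k_1=G+k_2-k_1\le k_2 .$$
Thus $L(0)>1$.

*Part (c).* Rescale prices and budget so that $\kappa_2=\kappa_3=1$.

Consider the design that measures $X_j$ on each new unit, and measures $X_l$ only if $X_j^2>t\hat\sigma_{jj}$. Here $\hat\Sigma$ is the initial estimate. Let $\hat\gamma$ be the least squares slope of $X_l$ on $X_j$ over all observed pairs, including the initial ones. The Gaussian regression residual is independent of $X_j$, so the attainment argument of Theorem 1 applies. Along any $\Sigma_b\to\Sigma$, it shows that $\sqrt b(\hat\gamma-\gamma_b)$ is asymptotically centered normal with variance
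$$\frac{\operatorname{Var}(X_l\mid X_j)}{\sigma_{jj}(\nu+\mu')},\qquad \mu'=\frac{K(t)}{\kappa_j+\kappa_lp(t)}. \tag{10}$$

Suppose $\kappa_1>\theta$. Take $\omega_{11}=\omega_{33}=\lambda_{12}=1$, $\omega_{23}=0$, $\omega_{22}=\epsilon^2$ and $\lambda_{23}=1/\epsilon$. Then $I_{12}(0)=0$ and $I_{13}(0)=1/2$, so $\mu=\mu(0)$ solves $H(2\mu)=\kappa_1\mu$. It does not depend on $\epsilon$, and $\kappa_1>\theta$ implies $\mu<k_*$. By (3), $V\ge1/(\nu+\mu)$.

Use the design above with $(j,l,t)=(2,3,k_*)$, for which $\mu'=k_*$, and the estimator
$$\hat\lambda_{23}=\hat\gamma+\Big(\frac{\hat\sigma_{13}}{\hat\sigma_{12}}-\frac{\hat\sigma_{23}}{\hat\sigma_{22}}\Big).$$
The bracket is a smooth function of $\hat\Sigma$ estimating $\lambda_{23}-\gamma$. Its influence function at this parameter is $(X_1-X_2/(1+\epsilon^2))\varepsilon_3$, with variance $\epsilon^2/(1+\epsilon^2)$. By (10) and Minkowski's inequality,
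$$\sqrt R\le(\nu+k_*)^{-1/2}+\epsilon\,\nu^{-1/2}.$$
This gives $R<V$ for small $\epsilon$.

Now suppose $\kappa_1>1$ and $\lambda_{23}=\omega_{23}=0$. Then $I_{12}(0)=0$ and $I_{13}(0)=1$, so $\mu=\mu(0)$ solves $H(\mu)=\kappa_1\mu$. By (3), $V\ge v_0/(\nu+\mu)$.

Take $(j,l,t)=(3,1,\kappa_1\mu)$. Since $H'>-1$ on $(0,\infty)$, we have $H(t)>H(\mu)-(\kappa_1-1)\mu=\mu$, which is equivalent to $\mu'>\mu$. Set $\hat\lambda_{23}=\hat\gamma\,\hat\sigma_{33}/\hat\sigma_{12}$. Because $\gamma=0$ at this parameter, the error in the second factor is asymptotically negligible. Equation (10) gives $R=v_0/(\nu+\mu')<V$. ∎

### Proof of Corollary 2

Let $a=\kappa_1/(\theta\kappa)$. The case $a\le1$ is Theorem 2(a).

If $a>1$, lower the instrument's price to $\kappa_1/a$. Every feasible design remains feasible, and Theorem 2(a) bounds its risk below by the new value $V'$. Each pattern price falls by a factor of at most $a$, so by (2) each $\mu(y)$ rises by a factor of at most $a$. Hence $V'\ge V/a$. ∎
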